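# The Price of an Unknown Future in Deterministic Apple Tasting

Claude

*Autonomous unpublished manuscript*

**Abstract.** An apple tasting learner sees the label of an instance only if it predicts $1$. We ask how much a deterministic learner gains from receiving the whole sequence of instances in advance. For a fixed class of finite Littlestone dimension, this knowledge is worth only a constant factor to a randomized learner. We show that for a deterministic learner it can be worth an unbounded factor, and we determine the worst-case relation between the two rates.

If a class of Littlestone dimension $d\ge 2$ can be learned deterministically with $O(\sqrt T)$ mistakes when the instances are known, then it can be learned deterministically with
$$O\Big(\sqrt{T(\log\log T)^{d-1}}\Big)$$
mistakes when they are not. This is tight for every $d$. The case $d=2$ gives a class with mistake bound $\Theta(\sqrt{T\log\log T})$, whose existence was left open by Chase and Mehalel.

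More generally, a rate of $\sqrt T\log^\alpha T$ with known instances becomes, in the worst case, $\sqrt T\,(\log^{4\alpha}T\cdot\log\log T)^{(d-1)/2}$, as long as $\alpha<1/(4d-4)$. At $\alpha=1/(4d-4)$ it reaches the largest possible rate, $\sqrt{T\log T}$. The upper bounds come from a new learner, whose analysis rests on the VC dimension of unions of hypotheses.

## 1 Introduction

This paper concerns realizable online classification in the apple tasting model of Helmbold, Littlestone and Long [HLL00]. In each of $T$ rounds the learner is shown an instance and predicts its label. The labels are given by an unknown member of a known class $\mathcal H$. Predicting $1$ (*tasting*) reveals the label, and predicting $0$ (*skipping*) reveals nothing.

Let $\mathcal H$ have finite Littlestone dimension $d$. Raman, Subedi, Raman and Tewari [RSRT24] showed that its optimal randomized mistake bound is either $O(1)$ or $\Theta(\sqrt T)$. Chase and Mehalel [CM24] showed that a deterministic learner can achieve $O(\sqrt{dT\log T})$, and that some classes require this many mistakes. Determinism therefore costs a factor between $1$ and $\sqrt{\log T}$, depending on the class.

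Often the instances are available before any decision is made. An inspector may see an entire shipment lined up on a conveyor, and still have to decide on each item as it passes. This is the *transductive* setting. There are several reasons to expect that it has the same rates as the online setting, for every class of finite Littlestone dimension.

1. With full-information feedback, both mistake bounds are at most $d$.
2. For randomized apple tasting the rates agree, since $\Omega(\sqrt T)$ mistakes can be forced on a fixed sequence of $\sqrt T$ instances, each repeated $\sqrt T$ times.
3. The deterministic $\Omega(\sqrt{T\log T})$ lower bound of [CM24] also uses a fixed sequence.
4. Against a deterministic learner, the adversary loses nothing by choosing the sequence in advance. The only change is that it must now announce its choice.

This leads to the question studied here.

> **Does a deterministic apple taster benefit from seeing the instances in advance, and by how much?**

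It does benefit. Part of the cost of determinism is already paid on announced sequences, and another part comes from not knowing the future. We bound the total cost tightly in terms of the first part and the Littlestone dimension.

### 1.1 Main results

Let $\mathtt M^\star(\mathcal H,T)$ and $\mathtt M^\star_{\rm tr}(\mathcal H,T)$ be the optimal deterministic mistake bounds in the online and transductive settings, and let $\mathtt L(\mathcal H)$ be the Littlestone dimension. Formal definitions appear in Section 3.

#### 1.1.1 Classes with transductive rate $\sqrt T$

We begin with classes for which a deterministic learner that knows the instances matches the randomized rate $\sqrt T$.

**Theorem 1.1 (The price of an unknown future).** *Fix $d\ge2$. If $\mathtt L(\mathcal H)\le d$ and $\mathtt M^\star_{\rm tr}(\mathcal H,T)=O(\sqrt T)$, then*
$$\mathtt M^\star(\mathcal H,T)=O\Big(\sqrt{T(\log\log T)^{d-1}}\Big).$$
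*Furthermore, there is a class with $\mathtt L(\mathcal H)\le d$ for which*
$$\mathtt M^\star_{\rm tr}(\mathcal H,T)=\Theta(\sqrt T)\qquad\text{and}\qquad \mathtt M^\star(\mathcal H,T)=\Theta\Big(\sqrt{T(\log\log T)^{d-1}}\Big).$$

Thus infinitely many deterministic rates lie strictly between $\sqrt T$ and $\sqrt{T\log T}$. The case $d=2$ answers the question in [CM24] of whether the rate $\sqrt{T\log\log T}$ occurs.

#### 1.1.2 General transductive rates

Theorem 1.1 is a special case of the following result.

**Theorem 1.2 (Quantitative bounds).** *Fix $d\ge2$.*

1. *Let $\mathtt L(\mathcal H)\le d$, $T\ge4$ and $\lambda\ge1$. If $\mathtt M^\star_{\rm tr}(\mathcal H,t)\le\sqrt{\lambda t}$ for all $t\le T$, then*
$$\mathtt M^\star(\mathcal H,T)=O_d\Big(\sqrt{T\cdot\min\big\{\log T,\ (\lambda^2\log\log T)^{d-1}\big\}}\Big).$$
2. *For every $\alpha\ge0$ there is a class with $\mathtt L(\mathcal H)\le d$ and $\mathtt M^\star_{\rm tr}(\mathcal H,T)=O(\sqrt T\log^\alpha T)$ such that, for all sufficiently large $T$,*
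$$\mathtt M^\star(\mathcal H,T)=\Omega\Big(\sqrt{T\cdot\min\big\{\log T,\ (\log^{4\alpha}T\cdot\log\log T)^{d-1}\big\}}\Big).$$

The two items match up to constant factors for every $d$ and $\alpha$. In particular, a class of dimension $d$ can have transductive mistake bound $O(\sqrt T(\log T)^{1/(4d-4)})$ and online mistake bound $\Theta(\sqrt{T\log T})$. For large $d$, almost the entire cost of determinism can therefore be due to not knowing the future.

We prove the first item in Section 4 and the second in Section 5.

#### 1.1.3 When does determinism cost a power of $\log T$?

Our upper bound uses the transductive assumption only through a combinatorial parameter. A *prefix set* of a sequence $z_1,\dots,z_t$ is a set of positions of the form
$$\{i\le u: h(z_i)=1\},\qquad h\in\mathcal H,\quad 0\le u\le t.$$
Let $\mathtt U_{\mathcal H}(s)$ be the supremum, over all finite sequences, of the VC dimension of the family of unions of $s$ prefix sets.

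**Theorem 1.3 (Qualitative characterization).** *For every class of finite Littlestone dimension, the following are equivalent.*

1. $\mathtt M^\star(\mathcal H,T)\le\sqrt T(\log T)^{o(1)}$.
2. $\mathtt M^\star_{\rm tr}(\mathcal H,T)\le\sqrt T(\log T)^{o(1)}$.
3. $\mathtt U_{\mathcal H}(s)\le s(\log s)^{o(1)}$.

We prove Theorem 1.3 in Section 4.4.

### 1.2 Additional related work

With full information, the online and transductive models were compared in [BKM97, HMS23, CHMS25]. For classes of finite Littlestone dimension, that comparison concerns the dependence on the dimension. Here the dependence on $T$ changes.

The closest work on apple tasting with known instances is by Devale, Phillips and Ramaswami [DPR26], whose learner may also choose the order of the instances. They classify the rates in that model up to logarithmic factors, give a deterministic $O(\sqrt{\mathrm{VC}(\mathcal H)T\log T})$ bound, and use the union closure of the class in their algorithms. Our results concern the factors between $\sqrt T$ and $\sqrt{T\log T}$, which their classification does not distinguish.

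Our transductive learners construct $\varepsilon$-nets [HW87] for prefix sets. Randomized online sampling for Littlestone classes was studied in [ABD+21]. The VC dimension of unions was studied in [EA07, Eis09], and our packing lemma is close in spirit to the lower bounds proved there. A connection between unions and $\varepsilon$-net constructions appears in [CKM18].

For $d=2$ and $\alpha=0$, the incidence graph of our basic gadget is essentially the random graph of Pyber, Rödl and Szemerédi [PRS95], which has average degree of order $\log\log n$ and no $3$-regular subgraph. Janzer and Sudakov [JS23] proved the matching upper bound for that problem, and the bound $r^2\log\log n$ for $r$-regular subgraphs in [CJMM24] has the same form as our $\lambda^2\log\log T$. We borrow the construction of [PRS95] and nest it recursively. We do not use the theorems of these three papers.

## 2 Technical overview

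**Section organization.** Section 2.1 explains how ignorance of the future can cost a factor of $\sqrt{\log\log T}$. Section 2.2 describes the learner that matches this cost. The discussion is informal, and the later proofs do not depend on it.

### 2.1 Technical overview: lower bound for specific hypothesis classes

Partition a domain into $m$ *stages* of increasing sizes. Draw $R$ hypotheses, each consisting of one random point from every stage. The adversary presents the stages in order, repeats each point up to $W$ times, and answers $0$ to every taste.

If the learner ever tastes more than half of a stage, it has erred on a constant fraction of the points shown so far. The adversary then moves to a fresh copy of the class. If this never happens, some hypothesis avoids all tasted points, and the learner has made $mW$ false negatives. Choosing $W=\sqrt{T/m}$ forces $\Omega(\sqrt{Tm})$ mistakes.

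A transductive learner knows when each copy will be abandoned. It tastes the small stages of that copy in full, and needs a net only for the others. Suppose that the $j$th stage has size $R/D_j$, with $D_{j+1}=D_j^{3/4}$. Then the incidence graph on the remaining stages is sparse at the relevant scale, and small nets exist. These sizes leave room for $m\approx\log\log R$ stages.

For larger $d$, we replace every stage by a smaller version of the whole construction. Each level of nesting adds one to the dimension and multiplies $m$ by about $\log\log R$.

### 2.2 Technical overview: upper bound

We first reduce the problem to building a *filter*. A filter skips $n$ instances and tastes $O(n)$, while ensuring that no consistent hypothesis contains $m$ of the skipped instances.

Suppose that two hypotheses never share $k$ skipped instances, and that we are tracking $n2^E$ experts. The exponential weights rule of [CM24] gives $m=O(E)$. We replace this by a dependence on $\log E$.

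By tasting whenever unusually many experts predict $1$, we keep the number of experts on each skipped instance near $2^E$ or below. Now consider the experts that collect a further $\Theta(\lambda k)$ skipped instances. If there were nearly $n2^E$ essentially different ones, random unions of them would be so numerous that they would shatter a large set. That set would be hard even for a transductive learner. Quantitatively, $E$ shrinks by a factor of $1-\Omega(1/\lambda)$. After $O(\lambda\log\log T)$ such steps, exponential weights finishes the job, and $m=O(k\lambda^2\log\log T)$.

General classes do not have small intersections. We therefore assign to a set of skipped instances a *rank*, the Littlestone dimension of the consistent hypotheses that contain it. Once every set of rank above $\rho$ has fewer than $k$ elements, any $k$ elements of a set of rank $\rho$ predict all of its later elements. This lets us merge experts that share $k$ instances. The two highest ranks are easy, and each of the other $d-1$ costs a factor of $O(\lambda^2\log\log T)$.

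## 3 Preliminaries

### 3.1 Learning definitions

A class is a nonempty set $\mathcal H\subseteq\{0,1\}^{\mathcal X}$. We identify a hypothesis with the set of instances that it labels $1$.

The adversary fixes a target $h^\star\in\mathcal H$ and instances $x_1,\dots,x_T$, with repetitions allowed. In round $t$ the learner predicts $\hat y_t\in\{0,1\}$, and it receives $h^\star(x_t)$ if and only if $\hat y_t=1$. A mistake is a *false positive* if $\hat y_t=1$ and a *false negative* otherwise.

An *online* learner computes $\hat y_t$ from $T$, the instances $x_1,\dots,x_t$ and the feedback received so far. A *transductive* learner may also use $x_{t+1},\dots,x_T$. The quantities $\mathtt M^\star(\mathcal H,T)$ and $\mathtt M^\star_{\rm tr}(\mathcal H,T)$ are the smallest worst-case numbers of mistakes of deterministic learners of the two kinds. Logarithms are in base $2$.

### 3.2 Dimensions and standard tools

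The Littlestone dimension $\mathtt L(V)$ is the largest depth of a perfect binary tree, with internal nodes labeled by instances, all of whose branches are realized by $V$ [Lit88]. We set $\mathtt L(\emptyset)=-1$ and $V^{(x\to y)}=\{h\in V:h(x)=y\}$. By the definition, for every $\rho\ge0$,
$$\mathtt L(V)\le\rho\ \text{ and }\ \mathtt L(V^{(x\to1)})\ge\rho\quad\Longrightarrow\quad \mathtt L(V^{(x\to0)})<\rho.\tag{1}$$

The VC dimension is at most the Littlestone dimension. By Sauer's lemma, a family of subsets of $[n]$ with VC dimension at most $v$ has at most $\sum_{i\le v}\binom ni$ members.

We use the following Chernoff bounds for a sum $Z$ of independent indicators. If $\mathbb EZ\le\mu$, then $\Pr[Z\ge2\mu]\le e^{-\mu/3}$, and $\Pr[Z\ge x]\le(e\mu/x)^x$ for $x\ge\mu$. If $\mathbb EZ\ge\mu$, then $\Pr[Z\le\mu/2]\le e^{-\mu/8}$.

**Theorem 3.1 ([CM24]).** *If $\mathtt L(\mathcal H)\le d$ and $T\ge2$, then $\mathtt M^\star(\mathcal H,T)=O(\sqrt{dT\log T})$.*

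## 4 Upper bounds

The goal of this section is the following theorem.

**Theorem 4.1.** *Let $d\ge2$, $\kappa\ge6d$ and $T\ge4$ be integers. Suppose that $\mathtt L(\mathcal H)\le d$ and that $\mathtt U_{\mathcal H}(s)\le\kappa s$ for all positive integers $s\le\sqrt{T/(2\kappa)}$. Then*
$$\mathtt M^\star(\mathcal H,T)=O_d\Big(\sqrt{T(\kappa^2\log\log T)^{d-1}}\Big).$$

Sections 4.1–4.3 are under the assumptions of this theorem. Set
$$\ell=\lceil\log\log T\rceil,\qquad \Gamma=12\kappa^2\ell,\qquad m=2\Gamma^{d-1},\qquad n=\lceil\sqrt{Tm}\rceil.$$
We must prove a bound of $O_d(\sqrt{Tm})$. If $m>\log T$, this follows from Theorem 3.1. We therefore assume that $m\le\log T$, which gives
$$m\le2^\ell,\qquad \sqrt T\le n\le T,\qquad n/m\le\sqrt{T/(2\kappa)}.\tag{2}$$

### 4.1 Upper bounds: reduction to filters

A *filter* is a deterministic procedure that receives instances one at a time and tastes or skips each of them. It receives no feedback, and it closes after $n$ skips. A hypothesis is *living* if it contains none of the instances tasted by the filter.

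**Lemma 4.2.** *There is a filter that tastes at most $3dn$ times on every input, and such that, at all times, every living hypothesis is positive in fewer than $m$ skipped rounds.*

We prove this lemma in Section 4.3. It implies the theorem as follows.

*Proof of Theorem 4.1.* Maintain $\lceil T/n\rceil$ copies of the filter. Given $x_t$, compute what each open copy would do if it received $x_t$.

- If some open copy would skip, predict $0$ and pass $x_t$ to one such copy.
- Otherwise predict $1$. If the label is $0$, pass $x_t$ to every open copy. If the label is $1$, pass it to none.

Fewer than $T$ skips precede any round, so some copy is always open. The target is living in every copy, so there are at most $m\lceil T/n\rceil$ false negatives. A copy that is open at the last false positive has tasted in every false positive round, so there are at most $3dn$ false positives. The total is $O(d\sqrt{Tm})$. ∎

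### 4.2 Upper bounds: a packing lemma

The next lemma is the only place where we use the assumption on $\mathtt U_{\mathcal H}$. It saves a power of $D$ over the bound obtained by counting incidences.

**Lemma 4.3.** *Let $k\ge1$ be an integer, $w=(2\kappa+1)k$, and $1\le D\le n^\kappa$. Fix a sequence of at most $n$ instances, and let $\mathcal B$ be a family of $w$-element sets of positions such that:*

1. *distinct members of $\mathcal B$ share fewer than $k$ positions;*
2. *every $B\in\mathcal B$ is contained in a prefix set $\widehat B$ of size at most $m$;*
3. *every position belongs to at most $D/(2m)$ members of $\mathcal B$.*

*Then $|\mathcal B|\le 8m^k\,n\,D^{1-1/(2\kappa)}$.*

*Proof.* Every $\widehat B$ meets at most $D/2$ members of $\mathcal B$. Call $B'\in\mathcal B$ *good* if it meets $\widehat B$ for at most $D$ choices of $B\in\mathcal B$. By averaging, the number $\gamma$ of good sets is at least $|\mathcal B|/2$. Put
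$$s=\big\lfloor \gamma D^{-1-1/(2\kappa)}\big\rfloor.$$
If $s=0$, then $\gamma<D^{1+1/(2\kappa)}\le nD^{1-1/(2\kappa)}$ and we are done. Assume that $s\ge1$. Item 3 gives $s\le\gamma/D\le n/m$, so $\mathtt U_{\mathcal H}(s)\le\kappa s$ by (2).

Draw good sets $B_1,\dots,B_s$ independently and uniformly, and let $Z=\widehat B_1\cup\dots\cup\widehat B_s$. A fixed good set meets each $\widehat B_i$ with probability at most $D/\gamma$. Hence the expected number of good sets that meet $\widehat B_i$ for at least $2\kappa+1$ indices $i$ is at most
$$\gamma(sD/\gamma)^{2\kappa+1}=sD\,(sD/\gamma)^{2\kappa}\le s.$$
With probability at least $1/2$ there are at most $2s$ such sets.

Any other good set contained in $Z$ shares at least $k$ positions with some $\widehat B_i$. By items 1 and 2, each $\widehat B_i$ accounts for at most $m^k$ of these. So, for at least $\gamma^s/2$ tuples $(B_1,\dots,B_s)$, the union $Z$ contains at most $3sm^k$ good sets.

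Such a union arises from at most $(3sm^k)^s$ tuples, because it contains every entry of the tuple. Since $\gamma/s\ge D$, the number of distinct unions is at least
$$\frac12\Big(\frac{\gamma}{3sm^k}\Big)^s\ge\Big(\frac D{6m^k}\Big)^s.$$
By Sauer's lemma it is at most
$$\sum_{i\le\kappa s}\binom ni\le (n/s)^{\kappa s}(1+s/n)^n\le\big(e(n/s)^\kappa\big)^s.$$
Comparing the two bounds gives $s\le n(6em^k/D)^{1/\kappa}\le2m^knD^{-1/\kappa}$. The lemma follows from $|\mathcal B|\le2\gamma\le4sD^{1+1/(2\kappa)}$. ∎

### 4.3 Upper bounds: the filter

In this section, rounds are those seen by a single filter. Let $V$ be the current set of living hypotheses and $S$ the current set of skipped rounds. For $A\subseteq S$, let
$$V[A]=\{h\in V: x_i\in h\text{ for all }i\in A\}.$$
The *rank* of $A$ is $\mathtt L(V[A])$. It cannot increase over time or when $A$ is enlarged.

Set $k_d=1$ and $k_\rho=2\Gamma^{d-1-\rho}$ for $0\le\rho<d$, so that $k_0=m$. The filter has one *guard* for each $\rho\in\{0,\dots,d\}$, and it tastes exactly when some guard demands it. Guard $\rho$ will ensure that every set of $k_\rho$ skipped rounds has rank below $\rho$.

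The two highest guards are simple.

- Guard $d$ demands a taste if $\mathtt L(V^{(x_t\to1)})\ge d$.
- Guard $d-1$ demands a taste if $\mathtt L(V[\{i\}]^{(x_t\to1)})\ge d-1$ for some $i\in S$.

For $\rho\le d-2$, guard $\rho$ uses the parameters
$$k=k_{\rho+1},\qquad w=(2\kappa+1)k,\qquad J=4\kappa\ell,\qquad E_j=14\kappa k\ell+2d\Big(1-\frac1{2\kappa}\Big)^j\log n.$$
Since $2d\log n\le\log^2T\le e^{2\ell}$, they satisfy
$$E_j=7k\ell+\Big(1-\frac1{2\kappa}\Big)E_{j-1},\qquad E_J\le14\kappa k\ell+1.\tag{3}$$

An *expert* of this guard is a $k$-element set $A\subseteq S$. It *fires* in a round $t>\max A$ if, at the start of that round,
$$\mathtt L(V[A])\ge\rho>\mathtt L\big(V[A]^{(x_t\to0)}\big).$$
An expert that fires in a tasted round has rank below $\rho$ afterwards, so it never fires again.

The guard is presented in Figure 1. Its experts are in the spirit of the $\mathsf{SOA}$-based experts of [BPS09], and rule 1(b) is the exponential weights rule of [CM24].

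> **Figure 1: Guard $\rho$, for $0\le\rho\le d-2$.**
>
> **Initialize:** Pools of experts $P_0,\dots,P_J$ and families $\mathcal B_1,\dots,\mathcal B_J$, all empty. An expert receives weight $1$ when it first enters $P_J$.
>
> **In round $t$:**
>
> 1. Demand a taste if one of the following holds.
>    - (a) For some $j<J$, at least $J2^{E_j}$ members of $P_j$ fire.
>    - (b) The firing members of $P_J$ have total weight at least $2^{E_J}$.
> 2. If the filter skips the round, so that now $t\in S$:
>    - (a) Double the weight of every member of $P_J$ that fired.
>    - (b) Add to $P_0$ every expert $A$ with $\max A=t$ and $V[A]\ne\emptyset$.
>    - (c) For $j=1,\dots,J$, call a $w$-element set $B\subseteq S$ a *candidate* if $\max B=t$, $V[B]\neq\emptyset$, and a single expert (an *owner* of $B$) fired in every round of $B$ while belonging to $P_{j-1}$. Scan the candidates in lexicographic order. Whenever $B$ shares fewer than $k$ rounds with every member of $\mathcal B_j$, add $B$ to $\mathcal B_j$ and add all its $k$-element subsets to $P_j$.

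**Lemma 4.4.** *At all times and for every $\rho\in\{0,\dots,d\}$, every set of $k_\rho$ skipped rounds has rank less than $\rho$.*

*Proof.* For $\rho\in\{d,d-1\}$, this holds because guard $\rho$ made no demand in the last round of the set. We continue by downward induction.

Let $\rho\le d-2$, and suppose that at some time a set $A^\star$ of $k_\rho$ skipped rounds has rank at least $\rho$. Consider an expert $A\subseteq A^\star$ and a round $t\in A^\star$ with $t>\max A$. At the start of round $t$, the class $V[A]^{(x_t\to1)}$ contains the later class $V[A^\star]$, so its dimension is at least $\rho$. The rank of $A$ is at most $\rho$ by induction. By (1), $A$ fires in round $t$.

Split $A^\star$, in chronological order, into a block of $k$ rounds, then $J$ blocks of $w$ rounds, and then $f$ remaining rounds. By (3) and $\kappa\ge12$,
$$f=\Gamma k-k-Jw=(4\kappa^2-4\kappa)k\ell-k\ge E_J+1.$$
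Number the blocks $0,\dots,J$. We claim that by the end of block $j$, some $k$-element subset of that block belongs to $P_j$.

For $j=0$ this follows from step 2(b). If it holds for $j-1$, then the expert it provides fires throughout block $j$, so block $j$ is a candidate for $\mathcal B_j$. Either the block is added to $\mathcal B_j$, or it shares $k$ rounds with a member of $\mathcal B_j$. In both cases one of its $k$-element subsets is in $P_j$.

Hence some member of $P_J$ fires in each of the last $f$ rounds of $A^\star$. In the last of them its weight is at least $2^{f-1}\ge2^{E_J}$. By rule 1(b) that round was tasted, a contradiction. ∎

The case $\rho=0$ says that every living hypothesis is positive in fewer than $m$ skipped rounds. It remains to bound the number of tastes, for which we bound the sizes of the pools.

**Lemma 4.5.** *For every guard $\rho\le d-2$ and every $0\le j\le J$, we have $|P_j|\le n2^{E_j}$ at all times.*

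*Proof.* Consider the sequence of skipped instances, which has length at most $n$. When a set enters $P_0$ or some $\mathcal B_j$, a living hypothesis is positive on all of it. By Lemma 4.4, the set is contained in a prefix set of size less than $m$.

By Sauer's lemma there are at most $n(n+1)^d\le n^{2d+1}$ nonempty prefix sets. Thus $|P_0|\le n^{2d+1}m^k\le n2^{E_0}$.

We next show that an expert $A$ fires in at most $2^dm$ skipped rounds. Let $t$ be the last such round. At the end of round $t$, the class $V[A]$ contains $2^\rho$ hypotheses that shatter a tree of depth $\rho$. In every round $i\le t$ in which $A$ fired, one of these hypotheses contains $x_i$. Otherwise they would all have belonged to $V[A]^{(x_i\to0)}$ in round $i$, giving it dimension at least $\rho$. Each of them is positive in fewer than $m$ skipped rounds up to $t$, which proves the bound.

Now let $j\ge1$. A member of $\mathcal B_j$ is determined by any $k$ of its rounds, so an expert owns at most $(2^dm)^k$ members. By rule 1(a), fewer than $J2^{E_{j-1}}$ members of $P_{j-1}$ fire in any skipped round. Therefore each skipped round belongs to at most
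$$J2^{E_{j-1}}(2^dm)^k\le \frac{D}{2m},\qquad\text{where } D=2^{4k\ell+E_{j-1}},$$
members of $\mathcal B_j$. Here we used $\max\{J,2^d\}\le m\le2^\ell$ and $k\ge2$.

We have $k\ell\le m/(12\kappa^2)\le(\log n)/(6\kappa^2)$ and $2d\le\kappa/3$. Hence
$$\log D\le15\kappa k\ell+2d\log n\le\kappa\log n,$$
and Lemma 4.3 applies to $\mathcal B_j$. Using $w\le m$ and (3), we obtain
$$|P_j|\le m^k|\mathcal B_j|\le8m^{2k}nD^{1-1/(2\kappa)}\le n\,2^{7k\ell+(1-1/(2\kappa))E_{j-1}}=n2^{E_j}.\qquad∎$$

*Proof of Lemma 4.2.* The guarantee on living hypotheses is Lemma 4.4 with $\rho=0$. We count the demands of each guard.

By (1), a demand of guard $d$ lowers $\mathtt L(V)$ below $d$, so there is at most one. Similarly, a demand of guard $d-1$ lowers the rank of some singleton from $d-1$ to below $d-1$, so there are at most $n$.

Fix $\rho\le d-2$. Recall that an expert fires in at most one tasted round. By Lemma 4.5, rule 1(a) is triggered at most $n/J$ times for each $j<J$, and so at most $n$ times in total.

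Each skipped round adds less than $2^{E_J}$ to the weight of $P_J$ through doubling. The final total weight is therefore at most $|P_J|+n2^{E_J}\le2n2^{E_J}$. Each demand by rule 1(b) permanently stops experts of total weight at least $2^{E_J}$ from firing, so there are at most $2n$ such demands.

The total number of tastes is at most $1+n+3n(d-1)\le3dn$. ∎

### 4.4 From transductive learners to unions

**Lemma 4.6.** *Let $\lambda\ge1$, and suppose that $\mathtt M^\star_{\rm tr}(\mathcal H,t)\le\sqrt{\lambda t}$ for all $t\le T$. Then $\mathtt U_{\mathcal H}(s)\le\kappa s$ for all integers $\kappa\ge6\lambda$ and $1\le s\le\sqrt{T/(2\kappa)}$.*

*Proof.* Suppose not, and let $v=\kappa s+1$. Passing to a subsequence, we obtain $z_1,\dots,z_v$ such that every subset of $[v]$ is a union of $s$ prefix sets.

Announce the sequence whose $i$th block consists of $s$ copies of $z_i$. Its length is $sv\le2\kappa s^2\le T$. Run an optimal transductive learner on it, answering $0$ to every taste, and let $Q\subseteq[v]$ be the set of blocks in which it tastes.

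The set $\{v\}$ must itself be a prefix set, so some hypothesis contains none of $z_1,\dots,z_{v-1}$. With this target the learner makes at least $|Q|-1$ false positives.

The set $[v]\setminus Q$ contains a prefix set of size at least $(v-|Q|)/s$. Take its hypothesis as the target. All answers up to the end of the prefix are then truthful, so the learner makes at least $v-|Q|$ false negatives.

Averaging the two bounds gives $(v-1)/2\le\sqrt{\lambda sv}$. This implies $\kappa^2\le4\lambda(\kappa+1)$, which contradicts $\kappa\ge6\lambda$. ∎

*Proof of Theorem 1.2, item 1.* Apply Lemma 4.6 and Theorem 4.1 with $\kappa=6d\lceil\lambda\rceil$. The other term in the minimum comes from Theorem 3.1. ∎

*Proof of Theorem 1.3.* Item 1 implies item 2 because $\mathtt M^\star_{\rm tr}\le\mathtt M^\star$. Item 2 implies item 3 by Lemma 4.6, with $T=s^3$, $\lambda=(\log s)^{o(1)}$ and $\kappa=\lceil6\lambda\rceil$. Item 3 implies item 1 by Theorem 4.1, with $\kappa=(\log T)^{o(1)}$. ∎

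## 5 Lower bounds for specific classes

In this section we prove the second item of Theorem 1.2. We construct one finite class for each scale and then glue these classes together, as in [CM24].

### 5.1 Nets, atoms and chains

For a real $W>0$, a *$W$-net* of a sequence is a set of positions that meets every prefix set of size at least $W$.

**Definition 5.1.** Let $\mathcal G$ be a class and let $Y$ be a set of instances.

- $\mathcal G$ is *$K$-thin on $Y$* if, for every $W>0$, every sequence of $t$ instances from $Y$ has a $W$-net of size at most $Kt/W$.
- $\mathcal G$ is *$C$-simple on $Y$* if there is a family of nonempty subsets of $Y$, called *atoms*, such that every point lies in at most $C$ atoms, and $h\cap Y$ is a union of at most $C$ atoms for every $h\in\mathcal G$.
- A *chain* is a sequence $x_1,\dots,x_t$ of points of a single hypothesis such that, for every $i\ge2$, some hypothesis contains $x_1,\dots,x_{i-1}$ but not $x_i$.

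**Observation 5.2.**

1. *If $\mathcal G$ is $K$-thin on each of $p$ disjoint sets, it is $pK$-thin on their union.*
2. *If $\mathcal G$ is $C$-simple on $Y$, it is $C^2$-thin on $Y$.*
3. *If all chains have length at most $d$, then $\mathtt L(\mathcal G)\le d$.*

*Proof.* For item 1, take a $(W/p)$-net for each of the $p$ subsequences.

For item 2, select the first position of every atom that occupies at least $W/C$ positions. There are at most $C^2t/W$ such atoms. A prefix set of $h$ of size at least $W$ has at least $W/C$ positions in some atom contained in $h$. It therefore contains the first position of that atom.

For item 3, the instances along the all-ones branch of a shattered tree form a chain. ∎

### 5.2 The gadgets

Fix $d\ge2$. Let $N$ be a multiple of $10$ that is sufficiently large in terms of $d$. Let $\lambda\ge2$, $\ell\ge1$ and $g$ be integers, and put $J=\lambda^2\ell$ and $\Phi=2\lambda^24^\ell$. These parameters are unrelated to those of Section 4. We require
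$$g\ge\max\{2d,2\ell\},\qquad g\lambda\ge2\log N,\qquad g\Phi^{d-1}\le N/10.\tag{4}$$

**Lemma 5.3.** *Let $1\le r\le d$ and $0.9N\le a<b\le N$ be integers with $b-a\ge g\Phi^{r-1}$, and let $m=J^{r-1}$. There is a class $\mathcal G$ of at most $2^b$ hypotheses on at most $2^b$ points with the following properties.*

1. *The domain is partitioned into $m$ stages, whose sizes are distinct powers of two in $(2^a,2^b]$. Every hypothesis has exactly one point in each stage.*
2. *Every point lies in at most a $4^r2^{-a-g}$ fraction of the hypotheses. In particular, this fraction is at most $2^{-a}$.*
3. *If $Q$ contains at most half of each stage, then at least a $2^{1-2m}$ fraction of the hypotheses are disjoint from $Q$.*
4. *Every chain has length at most $r$.*
5. *$\mathcal G$ is $O_d(1)$-simple on every set of at most $2^{2a-b}$ points.*
6. *For every integer $z\ge0$, $\mathcal G$ is $O_d(\lambda)$-thin on every set of at most $2^{z+g\lambda}$ points that avoids all stages of size at most $2^z$.*

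*Proof.* We use induction on $r$. For $r=1$, take the singletons on $2^b$ points. This class is $1$-simple on every set, and all six items hold. Let $r\ge2$.

**The construction.** Define
$$c_0=a,\qquad c_j=c_{j-1}+\big\lfloor(b-c_{j-1})/\lambda^2\big\rfloor\quad(1\le j\le J).$$
Since $(1-1/\lambda^2)^{\lambda^2}\ge1/4$, for every $j\le J$ we have
$$b-c_j\ge(b-a)4^{-\ell}\ge2g\lambda^2\Phi^{r-2}\ge3m.\tag{5}$$
The last inequality uses $g\ge2\ell$ and $\Phi\ge J$. The lengths $c_j-c_{j-1}$ are non-increasing, and by (5) they satisfy
$$c_j-c_{j-1}\ge\frac{b-c_{j-1}}{2\lambda^2}\ge g\Phi^{r-2}.\tag{6}$$

Let $\mathcal G_1,\dots,\mathcal G_J$, the *children*, be classes on disjoint domains given by the induction hypothesis for $(r-1,c_{j-1},c_j)$. Together they have $m$ stages and fewer than $2^{c_J+1}\le2^b$ points. For each $i\in[2^b]$, let $h_i$ be the union of one uniformly random hypothesis from each child. All choices are independent.

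**Four events.** We show that each of the following events fails with probability $o(1)$ as $N\to\infty$, uniformly in the other parameters.

*(A) Every point lies in $h_i$ for at most $2\mu$ indices $i$, where $\mu=4^{r-1}2^{b-a-g}$.*

The expected number of such indices is at most $\mu$. Also $\mu\ge N^2$, because $b-a-g\ge g\lambda$. The failure probability is at most $2^Ne^{-N^2/3}$.

*(B) Every $Q$ as in item 3 is disjoint from $h_i$ for at least $p2^b/2$ indices $i$, where $p=2^{J-2m}$.*

By item 3 for the children, each $h_i$ avoids $Q$ with probability at least $p$. By (5) and $J\ge4$, we have $p2^b\ge2^{c_J+5}$. A fixed $Q$ therefore fails with probability at most $\exp(-2^{c_J+2})$, and there are at most $2^{2^{c_J+1}}$ sets $Q$.

*(C) At most $2^{N/2}$ indices are bad, where $i$ is bad if for some $i'\ne i$ the intersection $h_i\cap h_{i'}$ has points in two different children.*

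By item 2 for the children, a fixed pair has this property with probability at most $(m2^{-a})^2$. Since $m\le N$ by (5), the expected number of bad indices is at most $4^{b-a}m^2\le2^{N/5}N^2$. Now apply Markov's inequality.

For the last event, let $\operatorname{inc}(I,Y)$ be the number of pairs $(i,j')$ such that $i\in I$ and $h_i\cap Y$ has a point in child $j'$.

*(D) For every $0\le j<J$, every $I\subseteq[2^b]$, and every nonempty set $Y$ of fewer than $2^{c_j}$ points from children $j+1,\dots,J$,*
$$\operatorname{inc}(I,Y)\le 4\,\frac{b-\log|Y|}{c_j-\log|Y|}\,\big(|I|+|Y|\big).\tag{7}$$

Fix $j$, $I$ and $Y$, with $u=|I|\ge1$ and $v=|Y|$. Let $q\ge4$ be the coefficient of $|I|+|Y|$ in (7), and let $\delta=v2^{-b}$. By (5), $\delta\le2^{-12}$. The left side of (7) is a sum of independent indicators with mean at most $uv2^{-c_j}$. So it exceeds $q(u+v)$ with probability at most
$$(v2^{-c_j})^{q(u+v)}=\delta^{4(u+v)}.$$
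There are at most $\binom{2^{b+1}}{u+v}\le(6/\delta)^{u+v}$ pairs $(I,Y)$ of these sizes. Their total contribution is at most $(6\delta^3)^{u+v}\le v2^{-b}4^{-u-v}$. Summing over $u$, $v$ and $j$ gives at most $J2^{-b}\le N2^{-0.9N}$.

Fix an outcome in which all four events hold. Let $\mathcal G$ consist of the hypotheses $h_i$ whose indices are not bad. These hypotheses are distinct.

**Items 1–4.** Item 1 holds by construction. We deleted at most $2^{N/2}\le\min\{2^b/2,\ p2^b/4\}$ hypotheses. Hence (A) gives item 2. Likewise (B) gives item 3, because $p/4\ge2^{1-2m}$.

Two points from different children lie in at most one hypothesis of $\mathcal G$. In a chain $x_1,\dots,x_t$ with $t\ge2$, the points $x_1,\dots,x_{t-1}$ lie in two different hypotheses. They therefore belong to a single child, and they form a chain there. Thus $t-1\le r-1$, which is item 4.

**A decomposition.** Items 5 and 6 use the following claim.

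*Claim. Let $Y$ be a set of at most $2^y$ points from children $j+1,\dots,J$, where $y<c_j$. Suppose that each of these children is $C$-simple on its part of $Y$, where $C\ge1$, and let $q=4(b-y)/(c_j-y)$. Then $\mathcal G$ is both $3C^2q$-simple and $8C^2q$-thin on $Y$.*

Call the atoms of the children *old*. Form a bipartite graph by joining each $h\in\mathcal G$ to at most $C$ old atoms per child, whose union is $h\cap Y$.

Consider a set $I$ of hypotheses and a nonempty set $\mathcal A$ of old atoms. Form $Y'$ by choosing one point from each atom in $\mathcal A$. The coefficient in (7) increases with the size of the point set, so the number of edges between $I$ and $\mathcal A$ is at most
$$C\cdot\operatorname{inc}(I,Y')\le Cq\,(|I|+|\mathcal A|).$$
Every nonempty subgraph therefore has a vertex of degree at most $2Cq$. Repeatedly delete such a vertex, and assign its remaining edges to it. Each vertex is assigned at most $2Cq$ edges.

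For each $h$, take the old atoms whose edges to $h$ were assigned to the atom, and merge them into one *new* atom. Then $h\cap Y$ is a union of at most $2Cq$ old atoms and at most one new atom. Each point lies in at most $C$ old atoms and at most $2C^2q$ new atoms. This proves simplicity.

For thinness, consider a sequence of $t$ points of $Y$. A prefix set of $h$ of size at least $W$ has at least $W/2$ positions in the new atom of $h$, or at least $W/(4Cq)$ positions in one of its old atoms. Select the first position of every atom that reaches the corresponding threshold. As in Observation 5.2, this is a $W$-net. Its size is at most
$$\frac{2C^2qt}{W/2}+\frac{Ct}{W/(4Cq)}=\frac{8C^2qt}W,$$
which proves the claim.

**Item 5.** Let $y=2a-b$. We have $y\le2c_{j-1}-c_j$ for all $j$, so every child is $O_d(1)$-simple on sets of at most $2^y$ points. Apply the claim with $j=0$, for which $q=8$.

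**Item 6.** Let $Y$ be a nonempty set as in item 6, and put $y=z+g\lambda$. Let $j\ge1$ be the first index with $c_j>z$. The set $Y$ avoids all children before child $j$.

Every child $j'\ge j+3$ is $O_d(1)$-simple on its part of $Y$. For $r=2$, this holds because the children are classes of singletons. For $r\ge3$, inequality (6) gives $c_{j+1}\ge y$. Since the lengths are non-increasing,
$$2c_{j'-1}-c_{j'}\ge c_{j'-2}\ge y,$$
so item 5 applies to the child.

Split $Y$ into the following five parts, omitting children that do not exist.

- Each of the children $j$, $j+1$ and $j+2$ gives one part. On these parts $\mathcal G$ is $O_d(\lambda)$-thin by induction.
- The children $j+3,\dots,j+2\lambda$ give one part. On it $\mathcal G$ is $O_d(\lambda)$-thin by Observation 5.2.
- The children after $j+2\lambda$ give the last part. Put $c=c_{j+2\lambda}$. By (6), we have $c_{j+\lambda}\ge y$ and $c-c_{j+\lambda}\ge(b-c)/(2\lambda)$. The claim therefore applies with
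$$q=4\Big(1+\frac{b-c}{c-y}\Big)\le4+8\lambda.$$

Combining the five parts by Observation 5.2 proves item 6. There are at most $d$ induction steps, so all hidden constants depend only on $d$. ∎

### 5.3 Gluing the gadgets

Suppose that, for every sufficiently large multiple $N$ of $10$, we have parameters $\lambda_N,\ell_N,g_N$ satisfying (4). Let $\mathcal G^{(N)}$ be the class given by Lemma 5.3 for $(r,a,b)=(d,0.9N,N)$. It has $m_N=(\lambda_N^2\ell_N)^{d-1}\le N$ stages.

Let $\mathcal H$ be the union of infinitely many copies of each $\mathcal G^{(N)}$, on pairwise disjoint domains. Each hypothesis is $0$ outside its own copy. A chain of $\mathcal H$ is a chain of a single copy, so it has length at most $d$. Hence $\mathtt L(\mathcal H)\le d$.

**Lemma 5.4.** *Let $T$ be sufficiently large, and let $N$ be the largest multiple of $10$ with $2^N\le\sqrt T/4$. Then $\mathtt M^\star(\mathcal H,T)\ge\sqrt{Tm_N}/16$.*

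*Proof.* Fix a deterministic online learner, and let $W=\lceil\sqrt{T/m_N}\rceil$. We build the sequence by simulating the learner and answering $0$ to every taste.

Take an unused copy of $\mathcal G^{(N)}$ and go through its stages in increasing order of size. Present each point repeatedly, until it is tasted or has been skipped $W$ times. At the end of a stage, abandon the copy if more than half of that stage was tasted. After abandoning a copy, start another one if fewer than $T/2$ rounds have passed. A copy takes at most $2^NW\le T/2$ rounds, so the horizon is never exceeded.

Suppose that some copy is completed without being abandoned. By item 3 of Lemma 5.3, one of its hypotheses contains no tasted point. With this target all answers were truthful, and the learner made $m_NW\ge\sqrt{Tm_N}$ false negatives.

Otherwise, at least $T/(2W)$ points were presented in abandoned copies. Stage sizes are distinct powers of two, so the last stage presented in a copy holds more than half of the points presented in it. Hence at least $T/(8W)\ge\sqrt{Tm_N}/16$ points were tasted. With a target from an unused copy, all of these tastes are false positives.

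In both cases, extend the sequence arbitrarily to length $T$. ∎

Let $\Lambda(T)$ be the maximum of $1$ and all $\lambda_N$ with $N\le1.25\log T$.

**Lemma 5.5.** $\mathtt M^\star_{\rm tr}(\mathcal H,T)=O_d\big(\sqrt{\Lambda(T)\,T}\big)$.

*Proof.* We first show that every sequence of length $t\le T$ has a $W$-net of size $O_d(\Lambda(T)t/W)$. Each prefix set lies within one copy, so it suffices to consider a sequence from a single copy of some $\mathcal G^{(N)}$.

If $N>1.25\log T$, then $t\le2^{0.8N}$, and the net is given by item 5 of Lemma 5.3 and Observation 5.2. If $t<W$, the empty set is a net. In the remaining case $\lambda_N\le\Lambda(T)$, and we put $z=\lceil\log(t/W)\rceil\ge0$.

Select the first occurrence of every point in a stage of size at most $2^z$. This uses at most $2^{z+1}\le4t/W$ positions. It meets every prefix set that involves one of these stages, so we may delete all positions belonging to them.

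Keep each remaining position independently with probability $p=\min\{1,16N/W\}$. Each hypothesis has at most one minimal prefix set of size at least $W$. By Markov's inequality, the Chernoff bound and a union bound over at most $2^N$ hypotheses, there is an outcome in which:

- at most $2pt$ positions are kept;
- every prefix set of size at least $W$ keeps at least $pW/2$ positions.

(If $p=1$, both statements are trivial.) By (4),
$$2pt\le32N\cdot2^z\le2^{z+g_N\lambda_N}.$$
So item 6 of Lemma 5.3 gives a $(pW/2)$-net of the kept subsequence, of size $O_d(\lambda_Nt/W)$. Together with the positions already selected, this is the required $W$-net.

We now describe the learner. Let $W=\sqrt{\Lambda(T)T}$. The learner maintains a set $K$ of instances known to be positive, which is initially empty, and it works in phases.

At the start of a phase, it computes a $W$-net for the subsequence of remaining rounds whose instances are outside $K$. It predicts $1$ on the instances in $K$ and at the positions of the net, and $0$ elsewhere. The phase ends when a position of the net has label $1$. The learner then records that instance, and replaces $K$ by the intersection of all hypotheses that contain every recorded instance.

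The recorded instances form a chain, so there are at most $d+1$ phases. The learner never errs on $K$. In each phase it makes $O_d(\Lambda(T)T/W)$ false positives. It makes at most $W$ false negatives in the phase, because the net meets the first $\lceil W\rceil$ positive rounds of the subsequence whenever that many exist. The total is $O_d(\sqrt{\Lambda(T)T})$. ∎

It remains to choose the parameters.

*Proof of Theorem 1.2, item 2.* Suppose first that $\alpha<1/(4d-4)$. Choose $\delta\in(0,1)$ with $(4\alpha+2\delta)(d-1)<1$, and set
$$\lambda_N=\lceil2N^{2\alpha}\rceil,\qquad\ell_N=\lceil\delta\log N\rceil,\qquad g_N=\lceil4\log N\rceil.$$
Then $\Phi=O(N^{4\alpha+2\delta})$, so (4) holds for large $N$. The number of stages is $m_N=\Omega\big((N^{4\alpha}\log N)^{d-1}\big)$.

If $\alpha\ge1/(4d-4)$, set
$$\lambda_N=\lfloor\delta N^{1/(2d-2)}\rfloor,\qquad \ell_N=1,\qquad g_N=2d,$$
where $\delta>0$ satisfies $2d(8\delta^2)^{d-1}\le1/10$. Again (4) holds for large $N$, and now $m_N=\Omega(N)$.

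In both cases $\Lambda(T)=O(\log^{2\alpha}T)$, so Lemma 5.5 gives the transductive upper bound. Lemma 5.4, in which $N=\Theta(\log T)$, gives the online lower bound. ∎

*Proof of Theorem 1.1.* Apply Theorem 1.2 with constant $\lambda$ and with $\alpha=0$. Only the transductive lower bound remains. Let $s=\lfloor\sqrt T\rfloor$, and take one point of a hypothesis from each of $s$ different copies. Announce these points, each repeated $s$ times, padded to length $T$, and answer $0$ to every taste. If the learner tastes in every block, a target from an unused copy gives $s$ false positives. Otherwise a target containing an untasted point gives $s$ false negatives. ∎

## 6 Future work

**Choosing the order.** Our lower bounds also separate the online model from the self-directed model of [DPR26], since a self-directed learner can follow a fixed order. Does the first item of Theorem 1.2 hold when only the self-directed mistake bound is assumed to be small? It would suffice to replace prefix sets by whole hypotheses in the definition of $\mathtt U_{\mathcal H}$, at a constant-factor loss for Littlestone classes.

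**When is randomness unnecessary?** Theorem 1.3 characterizes the classes for which determinism costs only $(\log T)^{o(1)}$. By Theorem 1.1, the transductive rate cannot tell whether the cost is $O(1)$. Which combinatorial condition characterizes a deterministic online mistake bound of $O(\sqrt T)$?

**Natural examples.** The classes of Section 5 are random. It would be interesting to find a geometric or algebraic class of finite Littlestone dimension whose deterministic online and transductive rates differ.
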